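# Intersection property for factorisation spaces with invariant factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sergeant-Perthuis proved that a strictly positive function which factorises over several partial coverings factorises over their intersection. We ask whether this remains true when a group acts on the states and every factor has to be invariant. In general it does not. For an arbitrary action on a common state space we compute the defect exactly: it consists of the homology classes of the intersection, with coefficients in the cohomology of the action, that vanish in each covering. It follows that the Hammersley–Clifford theorem holds with invariant real potentials, for every symmetry, exactly on the graphs whose clique complex is rationally acyclic. For continuous factors and orientation-preserving rigid motions, the only obstruction is an enclosed volume. We extend the classification to infinite-volume specifications, and we give a necessary and sufficient condition when the variables have different state spaces.

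## 1. Introduction

### 1.1. Intersection property

#### 1.1.1. Intersection property and symmetry

Sergeant-Perthuis [15, Theorem 4.1] showed that factorisation spaces satisfy $\bigcap_j\mathcal F_{\mathcal A_j}=\mathcal F_{\bigcap_j\mathcal A_j}$ for every family of lower sets. From this identity he derived Pearl's intersection axiom [14], the existence of a minimum factorisation, and the Hammersley–Clifford theorem. The first step of the proof [15, Lemma 3.1] freezes some variables at a reference value.

Many models have a symmetry that fixes no reference value. The factors of a gradient field depend only on differences of heights. Those of a molecular energy depend only on the shapes of small groups of atoms. This raises the following question.

> If a function has a factorisation with invariant factors over each of several coverings, does it have one over their intersection?

We take logarithms throughout, so that factorisations become sums.

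**Example 1.** Let $f(x_1,x_2,x_3,x_4)$ be the signed area of a plane quadrilateral, and let the symmetries be the rotations and translations. Cutting along a diagonal writes $f$ as a sum of two invariant terms, over $\{123,134\}$ or over $\{124,234\}$. The intersection of these coverings is the cycle $\{12,23,34,41\}$. As [15] predicts, $f$ is a sum over the cycle:
$$f=\tfrac12\sum_{i\in\mathbb Z/4}\det(x_i,x_{i+1}).$$
No such sum has invariant terms, because the side lengths of a quadrilateral do not determine its area.

The example has two ingredients: a cycle that bounds in each covering but not in their intersection, and an invariant cocycle, the area of a triangle. We show that these ingredients account for every failure.

#### 1.1.2. Invariant factorisation spaces

Let $I$ and $X$ be nonempty sets. Let a group $\Gamma$ act on $X$, and diagonally on its powers. Functions take values in an abelian group $M$. The case $M=\mathbb R$ corresponds to strictly positive functions, and $M=\mathbb R/\mathbb Z$ to phases.

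A *complex* is a lower set of finite subsets of $I$ that contains $\emptyset$. Its elements are called faces. We write $\Delta$ for the complex of all finite subsets of $I$.

**Definition 1.1 (Regularity class).** A regularity class assigns to each finite set $a$ a $\Gamma$-stable group $\mathcal R(a)$ of functions $X^a\to M$ that contains the constants. We require that if $\phi\in\mathcal R(a)$, and each variable of $\phi$ is replaced either by a point of $X$ or by a variable indexed by $b$, then the result lies in $\mathcal R(b)$. Repeated variables are allowed.

Examples are all functions, bounded real functions, and continuous functions when $\Gamma$ acts by homeomorphisms. We fix a class $\mathcal R$.

**Definition 1.2 (Factorisation spaces).** For a complex $\mathcal A$, let $U_{\mathcal A}$ be the group of finite sums
$$f(x)=\sum_{a\in\mathcal A}\phi_a(x_a),\qquad x\in X^I,\quad \phi_a\in\mathcal R(a).$$
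Let $U_{\mathcal A}^\Gamma$ be its subgroup of invariant elements. The *invariant factorisation space* $V_{\mathcal A}\subseteq U_{\mathcal A}^\Gamma$ consists of the sums in which every $\phi_a$ is invariant.

The *invariant intersection property* is the identity $\bigcap_jV_{\mathcal A_j}=V_{\bigcap_j\mathcal A_j}$ for all nonempty families of complexes.

**Definition 1.3 (Cohomology of the action).** Let $C^k$ be the group of invariant functions of class $\mathcal R$ on $X^{k+1}$, with the differential
$$\delta\phi(u_0,\dots,u_{k+1})=\sum_{j=0}^{k+1}(-1)^j\phi(u_0,\dots,\widehat{u_j},\dots,u_{k+1}).$$
For $k\ge1$, let $\mathcal H^k$ be the $k$-th cohomology group of $(C^\bullet,\delta)$.

For a free action and the class of all functions, $\mathcal H^k$ is the group cohomology $H^k(\Gamma;M)$ [3]. Other cases are computed in Section 5.2.

#### 1.1.3. Main theorem

We write $\widetilde H_p$ for reduced simplicial homology.

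**Theorem 3.2 (Defect of the intersection property).** *Let $(\mathcal A_j)_{j\in J}$ be any nonempty family of complexes, and let $\mathcal A=\bigcap_j\mathcal A_j$. Then*
$$\Big(\bigcap_{j}V_{\mathcal A_j}\Big)\Big/V_{\mathcal A}\;\cong\;\bigoplus_{k\ge1}\ker\Big(\widetilde H_{k-1}(\mathcal A;\mathcal H^k)\to\prod_{j}\widetilde H_{k-1}(\mathcal A_j;\mathcal H^k)\Big).$$

In particular, the invariant intersection property holds on $n$ variables if and only if $\mathcal H^1=\dots=\mathcal H^{n-2}=0$.

For the trivial group all the $\mathcal H^k$ vanish, and we recover the theorem of [15], a finite case of which is in Lauritzen [13, Appendix B]. Later work showed that the intersection property is equivalent to the existence of an interaction decomposition [16], and related it to the acyclicity of certain sheaves [2]. Those results describe the situation in which the property holds. Theorem 3.2 measures its failure, and shows that under a symmetry the topology of the coverings matters.

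### 1.2. Hammersley–Clifford theorem

#### 1.2.1. Symmetric fields and symmetric potentials

The Hammersley–Clifford theorem gives a clique potential for a strictly positive Markov field. If the field is symmetric, one would like the potential to be symmetric too. The classical method is to normalise the potential with respect to an invariant probability measure on the state space; see Georgii [11, Chapter 5]. This method is unavailable when there is no such measure, as for translations, and it does not apply to phases.

**Corollary 5.4 (Invariant Hammersley–Clifford theorem, first part).** *Let $G$ be a finite graph with clique complex $\mathcal C$. The invariant Markov functions on $G$, modulo the sums of invariant clique terms, form the group $\bigoplus_{k\ge1}\widetilde H_{k-1}(\mathcal C;\mathcal H^k)$.*

Theorem 4.1 is the corresponding statement for infinite potentials, and it allows shift invariance to be imposed as well.

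Obstructions to shift-invariant potentials are known that come from hard constraints [4] or from infinite range [1]. Ours occur with full support and finite range. Invariant decompositions on simplicial complexes are also studied in [6], where the group permutes the sites and the decompositions are sums of products.

#### 1.2.2. Wess–Zumino terms

The closest antecedents are in physics. A Wess–Zumino term is an invariant action whose Lagrangian is not invariant, but which has an invariant expression on a filling of space-time [19]. D'Hoker and Weinberg [7] classified these terms cohomologically for smooth fields on a sphere. They start from the invariance of the variation of the action, and our operator $D$ is a discrete version of that idea.

On lattices, Chen, Gu, Liu and Wen [5] built symmetric phase functions from group cocycles. The functions of Proposition 3.1 are instances of their construction. Homology with coefficients in groups of symmetric phases also appears in the proposed classifications of crystalline phases [8, 17].

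What we add is an exact classification, including the proof that there are no further obstructions, for every action, complex and regularity class. To our knowledge this classification and its consequences for the intersection property are new. The homological tools, namely normalised cochains and a Künneth argument, are standard [18].

### 1.3. Structure of this document

Section 2 defines the interactions of a function without using a reference configuration. Section 3 proves the main theorem. Section 4 treats infinite potentials and unequal state spaces. Section 5 applies the results to minimal factorisations, to specific symmetries and to Markov properties.

## 2. Interactions without a reference configuration

Fix a total order on $I$. The variables in $x_s$ are always listed in increasing order. For finite $s$ and $i\notin s$, let $\nu(s,i)$ be the number of elements of $s$ smaller than $i$. For $p\ge0$ and any coefficients we have $\widetilde H_p(\mathcal A)=\ker(H_p(\mathcal A)\to H_p(\Delta))$.

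### 2.1. Chains with values in a cochain complex

For $k\ge1$, let $N^k\subseteq C^k$ consist of the *normalised* cochains, which vanish whenever two consecutive arguments are equal. Put $N^0=C^0/M$, and $N^k=0$ for $k<0$.

Omitting and repeating variables makes $C^\bullet$ a cosimplicial abelian group. The normalisation theorem [18, §§8.3–8.4] says that the normalised cochains form a subcomplex with the same cohomology. Hence $H^k(N)=\mathcal H^k$ for $k\ge1$. Also $H^0(N)=0$, because a $0$-cocycle is constant.

Let $\overline N\supseteq N$ be the same complex formed for the trivial group. It is exact. Indeed, for any point $o\in X$, a cocycle $\phi$ of positive degree is the coboundary of $\phi(o,\cdot)$.

**Definition 2.1.** Let $(L,\delta)$ be a cochain complex of abelian groups. Let $T_n(\mathcal A;L)$ be the group of finitely supported families $t=(t_s)$, indexed by the nonempty faces of $\mathcal A$, with $t_s\in L^{|s|-1-n}$. We set $t_s=0$ for $s\notin\mathcal A$. Define $d:T_n\to T_{n-1}$ by
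$$d=\partial+(-1)^n\delta,\qquad(\partial t)_s=\sum_{i\notin s}(-1)^{\nu(s,i)}t_{s\cup\{i\}}.$$

Here $\partial$ is the simplicial boundary. It commutes with $\delta$, so $d^2=0$. We write $s\otimes\phi$ for the family whose only entry is $\phi$ at $s$, and extend this notation linearly to integral chains.

**Lemma 2.1.** *If $L$ is exact, then so is $T(\mathcal A;L)$.*

*Proof.* Let $t\in T_n$ satisfy $dt=0$. We may replace $\mathcal A$ by the finite complex generated by the support of $t$. We construct $v\in T_{n+1}$ with $dv=t$, starting from the largest faces.

Suppose that $v_{s'}$ has been chosen for all $s'\supsetneq s$, and that $(dv)_{s'}=t_{s'}$ for these faces. On them we have $\delta v=(-1)^{n+1}(t-\partial v)$. Therefore
$$\delta(\partial v)_s=(-1)^{n+1}(\partial t)_s=\delta t_s,$$
where the last equality is $(dt)_s=0$. So $t_s-(\partial v)_s$ is a cocycle of $L$. Choose $v_s$ such that $(-1)^{n+1}\delta v_s=t_s-(\partial v)_s$. ∎

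**Lemma 2.2.** *There are isomorphisms*
$$\kappa_{\mathcal A}:H_{-1}\big(T(\mathcal A;N)\big)\longrightarrow\bigoplus_{k\ge1}H_{k-1}(\mathcal A;\mathcal H^k)$$
*that commute with inclusions of complexes. If $z$ is an integral $(k-1)$-cycle and $\omega\in N^k$ is a cocycle, then $\kappa_{\mathcal A}[z\otimes\omega]$ is the class of $z\otimes[\omega]$.*

*Proof.* Regard $\mathcal H=(\mathcal H^k)_{k\ge1}$ as a cochain complex with zero differential. We first construct a complex $F$ with surjective quasi-isomorphisms $N\leftarrow F\to\mathcal H$.

For each $k\ge1$, choose a resolution $0\to Q^k\to P^k\to\mathcal H^k\to0$ by free abelian groups. Lift $P^k\to\mathcal H^k$ to a map into the cocycles of $N^k$. This map sends $Q^k$ into the coboundaries, so its restriction to $Q^k$ lifts to $N^{k-1}$. Let $F'$ be the direct sum of the complexes $Q^k\to P^k$, placed in degrees $k-1$ and $k$. We have obtained quasi-isomorphisms $N\leftarrow F'\to\mathcal H$, and the second is surjective.

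To make the first surjective, add to $F'$ the exact complexes $N^k\xrightarrow{\mathrm{id}}N^k$, placed in degrees $k$ and $k+1$. Map them to $N$ by $(\mathrm{id},\delta)$ and to $\mathcal H$ by zero. This gives $F$.

The functor $L\mapsto T(\mathcal A;L)$ preserves short exact sequences. The kernels of our two surjections are exact complexes, so Lemma 2.1 gives
$$H_{-1}(T(\mathcal A;N))\cong H_{-1}(T(\mathcal A;F))\cong H_{-1}(T(\mathcal A;\mathcal H))=\bigoplus_{k\ge1}H_{k-1}(\mathcal A;\mathcal H^k).$$
These isomorphisms commute with inclusions because $F$ does not depend on $\mathcal A$. For the last assertion, lift $\omega$ to a cocycle of $F$. ∎

### 2.2. The interaction operator

Interactions are usually defined as mixed differences, with the remaining variables held at a reference value. We fill the remaining variables with the arguments of the difference itself.

**Definition 2.2.** Let $s=\{i_1<\dots<i_k\}$ with $k\ge1$, and let $u=(u_0,\dots,u_k)\in X^{k+1}$. For $\epsilon\in\{0,1\}^k$, define $x^\epsilon\in X^I$ by
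$$x^\epsilon_{i_j}=u_{j-\epsilon_j},\qquad x^\epsilon_i=u_{\nu(s,i)}\quad(i\notin s).$$
For a function $f$ on $X^I$, put
$$D_sf(u)=\sum_{\epsilon\in\{0,1\}^k}(-1)^{\epsilon_1+\dots+\epsilon_k}f(x^\epsilon),\qquad Df=(D_sf)_s.\tag{2.1}$$

The operator $D$ kills constants. It commutes with $\Gamma$, because $x^\epsilon$ depends equivariantly on $u$.

**Lemma 2.3.** *Define $e:T_0(\mathcal A;N)\to V_{\mathcal A}/M$ by $e(t)(x)=\sum_st_s(x_s)$. Then:*

1. *$e$ is surjective;*
2. *$e\circ d=0$ on $T_1(\mathcal A;N)$;*
3. *$D\circ e=d$ on $T_0(\mathcal A;N)$.*

*Proof.* (1) Let $\phi\in C^k$. For $j=0,\dots,k-1$ in turn, subtract from the current function the function obtained from it by substituting $u_j$ for $u_{j+1}$. After step $j$, the result vanishes when $u_j=u_{j+1}$. The earlier vanishing conditions involve only $u_0,\dots,u_j$, so they are preserved. The final function is therefore normalised. Each subtracted function is invariant, is of class $\mathcal R$, and depends on at most $k$ of the variables. We conclude by induction on $k$.

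(2) Let $s=\{i_0<\dots<i_k\}$ and $\phi\in N^{k-1}$. Then
$$e(\partial s\otimes\phi)=\sum_j(-1)^j\phi(x_{s\setminus\{i_j\}})=(\delta\phi)(x_s)=e(s\otimes\delta\phi),$$
and $d=\partial-\delta$ on $T_1$.

(3) Let $f(x)=\phi(x_a)$ with $\phi\in N^{|a|-1}$, and let $|s|=k$. If $s\not\subseteq a$, then $D_sf=0$, since (2.1) takes a difference in a variable on which $f$ does not depend.

Suppose that $s\subseteq a$. The tuple $x^\epsilon_a$ lists entries of $u$ with weakly increasing indices in $\{0,\dots,k\}$. As $\phi$ is normalised, only strictly increasing lists of indices contribute. There are three cases.

- If $a=s$, the list is strictly increasing exactly when $\epsilon$ consists of $p$ ones followed by $k-p$ zeros, for some $0\le p\le k$. The list then omits the index $p$, and its sign is $(-1)^p$. So $D_sf=\delta\phi$.
- If $a=s\cup\{i\}$ with $i\notin s$, the list must be $0,\dots,k$. This forces $\epsilon$ to consist of $\nu(s,i)$ ones followed by zeros. So $D_sf=(-1)^{\nu(s,i)}\phi$.
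- If $|a|\ge k+2$, no list is strictly increasing. So $D_sf=0$.

These are exactly the entries of $(\partial+\delta)(a\otimes\phi)$. ∎

**Proposition 2.1.** *The operator $D$ is an isomorphism from $U_{\mathcal A}/M$ onto the cycles of $T_{-1}(\mathcal A;\overline N)$. A function $f\in U_\Delta$ lies in $U_{\mathcal A}$ if and only if $D_sf=0$ for all $s\notin\mathcal A$.*

*Proof.* Apply Lemma 2.3 to the trivial group. By (1) and (3), the image of $D$ is $dT_0(\mathcal A;\overline N)$. By Lemma 2.1, this is the group of all cycles. If $De(t)=0$, then $dt=0$. So $t=dv$ by Lemma 2.1, and $e(t)=0$ by (2). This proves the first assertion, and with it the necessity in the second.

Conversely, suppose that $f\in U_\Delta$ and that $Df$ is supported on $\mathcal A$. Then $Df$ is a cycle of $T_{-1}(\mathcal A;\overline N)$, so $Df=Dg$ for some $g\in U_{\mathcal A}$. Injectivity for the complex $\Delta$ shows that $f-g$ is constant. ∎

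The second assertion gives, in every regularity class, the identity of [15]:
$$\bigcap_jU_{\mathcal A_j}=U_{\bigcap_j\mathcal A_j}.\tag{2.2}$$

## 3. Intersection property for invariant factorisations

If $f\in U^\Gamma_{\mathcal A}$, then every $D_sf$ is invariant. So $Df$ is a cycle of $T_{-1}(\mathcal A;N)$, and we can define its *obstruction class*
$$w_{\mathcal A}(f)=\kappa_{\mathcal A}[Df].$$

**Theorem 3.1 (Obstruction to invariant factors).** *For every complex $\mathcal A$, the sequence*
$$0\longrightarrow V_{\mathcal A}\longrightarrow U^\Gamma_{\mathcal A}\xrightarrow{\;w_{\mathcal A}\;}\bigoplus_{k\ge1}\widetilde H_{k-1}(\mathcal A;\mathcal H^k)\longrightarrow0$$
*is exact. It commutes with inclusions of complexes.*

*Proof.* Compatibility with inclusions comes from Lemma 2.2.

The class $w_{\mathcal A}(f)$ vanishes if and only if $Df=dt=De(t)$ for some $t\in T_0(\mathcal A;N)$. By Proposition 2.1, this means that $f=e(t)$ modulo constants. By Lemma 2.3(1), it is equivalent to $f\in V_{\mathcal A}$.

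It remains to identify the image. A finite sum of terms can be regarded as a single term on the union of their faces, so $U^\Gamma_\Delta=V_\Delta$. Thus $w_\Delta(f)=0$, which says that $w_{\mathcal A}(f)$ lies in reduced homology.

Conversely, represent a reduced class by a cycle $t\in T_{-1}(\mathcal A;N)$. The class vanishes in $\Delta$, so $t=dv$ with $v\in T_0(\Delta;N)$. A representative $f$ of $e(v)$ is invariant and satisfies $Df=t$. Proposition 2.1 gives $f\in U_{\mathcal A}$, and $w_{\mathcal A}(f)$ is the given class. ∎

In particular, $V_{\mathcal A}=U^\Gamma_{\mathcal A}$ whenever $\mathcal A$ is a cone.

**Theorem 3.2 (Defect of the intersection property).** *Let $(\mathcal A_j)_{j\in J}$ be any nonempty family of complexes, and let $\mathcal A=\bigcap_j\mathcal A_j$. Then*
$$\Big(\bigcap_{j}V_{\mathcal A_j}\Big)\Big/V_{\mathcal A}\;\cong\;\bigoplus_{k\ge1}\ker\Big(\widetilde H_{k-1}(\mathcal A;\mathcal H^k)\to\prod_{j}\widetilde H_{k-1}(\mathcal A_j;\mathcal H^k)\Big).\tag{3.1}$$

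*Proof.* By (2.2), we have $\bigcap_jV_{\mathcal A_j}\subseteq U^\Gamma_{\mathcal A}$. By Theorem 3.1, an element $f$ of $U^\Gamma_{\mathcal A}$ lies in $V_{\mathcal A_j}$ exactly when $w_{\mathcal A}(f)$ vanishes in $\mathcal A_j$. So $\bigcap_jV_{\mathcal A_j}$ is the preimage under $w_{\mathcal A}$ of the right side of (3.1). The map $w_{\mathcal A}$ is surjective with kernel $V_{\mathcal A}$. ∎

**Corollary 3.1.** *Let $n=|I|$. The invariant intersection property holds if and only if $\mathcal H^k=0$ for $1\le k\le n-2$. For infinite $I$, the condition is that $\mathcal H^k=0$ for all $k\ge1$.*

*Proof.* Suppose that $\mathcal H^k\ne0$ and that $I$ has at least $k+2$ elements. Choose a set $a$ of size $k+1$ and a point $i\notin a$. Let $\mathcal A_1$ be the full simplex on $a$, and let $\mathcal A_2$ be the cone with apex $i$ over the boundary of $a$. Both are contractible, and their intersection is a $(k-1)$-sphere. The defect (3.1) is therefore $\mathcal H^k$.

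For the converse, it suffices to check that the terms with $k\ge n-1$ vanish when $n$ is finite. There are no nonzero reduced cycles of dimension at least $n-1$. The reduced cycles of dimension $n-2$ are the multiples of the boundary of $I$. They give nonzero homology only if $\mathcal A=\Delta\setminus\{I\}$. In that case some $\mathcal A_j$ equals $\mathcal A$, so the kernel is zero. ∎

**Remark 3.1.** In Pearl's intersection axiom with a nonempty conditioning set, the intersection complex is a cone, with any conditioning variable as apex. That axiom therefore holds with invariant factors for every action. The obstruction appears when one passes to the general intersections considered in [15].

The obstruction classes have explicit representatives.

**Proposition 3.1.** *Let $k\ge1$, let $\omega\in N^k$ be a cocycle, and let $z$ be a reduced integral $(k-1)$-cycle of $\mathcal A$. Choose a chain $c$ in $\Delta$ with $\partial c=z$, and a point $o\in X$. Then*
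$$W_{z,\omega}(x):=\sum_ac_a\,\omega(x_a)=\sum_sz_s\,\omega(o,x_s).\tag{3.2}$$
*This function lies in $U^\Gamma_{\mathcal A}$, and its obstruction class is that of $z\otimes[\omega]$. If the groups $\mathcal H^k$ are torsion-free, then every element of $U^\Gamma_{\mathcal A}$ is an element of $V_{\mathcal A}$ plus a finite sum of functions (3.2).*

*Proof.* For $a=\{i_0<\dots<i_k\}$, the identity $\delta\omega(o,x_a)=0$ reads
$$\omega(x_a)=\sum_j(-1)^j\omega(o,x_{a\setminus\{i_j\}}).$$
Summing against $c$ gives (3.2). The first expression in (3.2) is invariant, and the second lies in $U_{\mathcal A}$.

Lemma 2.3 gives $DW_{z,\omega}=d(c\otimes\omega)=z\otimes\omega$, and Lemma 2.2 identifies the class. For torsion-free coefficients,
$$\widetilde H_{k-1}(\mathcal A;\mathcal H^k)=\widetilde H_{k-1}(\mathcal A;\mathbb Z)\otimes\mathcal H^k,$$
so these classes generate the obstruction group. ∎

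## 4. Extensions

### 4.1. Infinite potentials

The elements of $U_{\mathcal A}$ depend on finitely many variables, whereas a Gibbs specification involves infinitely many factors. In this subsection $\mathcal A$ is *locally finite*, meaning that each site lies in finitely many faces.

A *potential* on $\mathcal A$ is an arbitrary family $\Phi=(\phi_a\in\mathcal R(a))_{a\in\mathcal A}$. Its *relative Hamiltonian* is
$$h_\Phi(x,y)=\sum_{a\in\mathcal A}\big(\phi_a(x_a)-\phi_a(y_a)\big),$$
defined when $x$ and $y$ differ at finitely many sites. For real potentials that define a specification, $h_\Phi$ records the logarithms of the ratios of its conditional densities.

Let $\Lambda$ be a group of order-preserving bijections of $I$ that preserve $\mathcal A$. The main examples are the trivial group and the shifts of $\mathbb Z^\ell$ with its lexicographic order. A potential is *invariant* if each $\phi_a$ is $\Gamma$-invariant and $\phi_{\lambda a}=\phi_a$, as functions of $|a|$ ordered variables, for all $\lambda\in\Lambda$.

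Let $\mathcal U_{\mathcal A}$ be the group of relative Hamiltonians of all potentials on $\mathcal A$. Let $\mathcal V_{\mathcal A}$ be the subgroup that comes from invariant potentials.

Write $H^\Lambda_p$ for the homology of the $\Lambda$-invariant chains with possibly infinite support. For trivial $\Lambda$, this is locally finite homology. If $\Lambda$ acts freely on $I$, with finitely many orbits of faces, it is the homology of $\mathcal A/\Lambda$.

**Theorem 4.1.** *There is an isomorphism, compatible with inclusions of complexes,*
$$\mathcal U_{\mathcal A}^{\Gamma\times\Lambda}\big/\mathcal V_{\mathcal A}\;\cong\;\prod_{k\ge1}H^\Lambda_{k-1}(\mathcal A;\mathcal H^k).$$

*Proof.* Define $T^\Lambda(\mathcal A;L)$ as in Definition 2.1, replacing finite support by the condition $t_{\lambda s}=t_s$ for all $\lambda\in\Lambda$. Write $T^\infty$ when no condition is imposed. Local finiteness makes $d$ well defined.

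Lemma 2.1 holds for $T^\Lambda$, and in particular for $T^\infty$. To see this, run its recursion by induction on the number of faces containing $s$. This number is finite, and it strictly decreases when $s$ is enlarged. Make the same choice of $v_s$ along each orbit. The functor $T^\Lambda(\mathcal A;-)$ is a product over orbits of faces, so it preserves short exact sequences. The proof of Lemma 2.2 now gives
$$H_{-1}(T^\Lambda(\mathcal A;N))\cong\prod_{k\ge1}H^\Lambda_{k-1}(\mathcal A;\mathcal H^k).\tag{4.1}$$

For $t\in T_0^\infty$, let $e(t)$ be the relative Hamiltonian of the potential $t$. The configurations in (2.1) differ only on $s$. We can therefore define $D_sh$ by putting $h(x^\epsilon,x^{(0,\dots,0)})$ in place of $f(x^\epsilon)$, and then $D_sh_\Phi=\sum_{a\supseteq s}D_s\phi_a$. Each value of $e(dv)$ or of $D_se(t)$ involves only finitely many entries of $v$ or $t$. Hence $ed=0$ and $De=d$ follow from Lemma 2.3.

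Apply the procedure of Lemma 2.3(1) to every term of a potential. Each nonempty face receives finitely many contributions, and constant terms do not affect $h_\Phi$. The procedure uses only the order of the variables, so it commutes with $\Lambda$. Thus
$$e\big(T_0^\infty(\mathcal A;\overline N)\big)=\mathcal U_{\mathcal A},\qquad e\big(T_0^\Lambda(\mathcal A;N)\big)=\mathcal V_{\mathcal A}.$$

As in Proposition 2.1, it follows that $D$ is a bijection from $\mathcal U_{\mathcal A}$ onto the cycles of $T^\infty_{-1}(\mathcal A;\overline N)$. It commutes with $\Gamma$. It also commutes with $\Lambda$, because $\Lambda$ preserves the order. So it identifies $\mathcal U_{\mathcal A}^{\Gamma\times\Lambda}$ with the cycles of $T^\Lambda_{-1}(\mathcal A;N)$, and $\mathcal V_{\mathcal A}$ with the boundaries. Now apply (4.1). ∎

**Corollary 4.1.** *Let $I=\Lambda=\mathbb Z^\ell$. For an integer $r\ge1$, let $\mathcal A_r$ consist of the sets of diameter at most $r$ in the supremum norm. Then*
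$$\mathcal U_{\mathcal A_r}^{\Gamma\times\Lambda}\big/\mathcal V_{\mathcal A_r}\cong\bigoplus_{k=1}^{\ell+1}(\mathcal H^k)^{\binom{\ell}{k-1}}.$$
*An element of $\mathcal U_{\mathcal A_r}^{\Gamma\times\Lambda}$ that has no invariant potential of range $r$ has none of any finite range.*

*Proof.* The complex $\mathcal A_r$ is covered by the simplices on the sets $v+\{0,\dots,r\}^\ell$, for $v\in\mathbb Z^\ell$. This cover has the same nerve as the cover of $\mathbb R^\ell$ by the cubes $v+[0,r]^\ell$. In both covers all nonempty intersections are contractible. By the nerve theorem, $\mathcal A_r$ is contractible.

The shifts act freely. So the quotients $\mathcal A_r/\mathbb Z^\ell$ are homotopy equivalent to the $\ell$-torus, and the inclusions between them are homotopy equivalences. Both assertions follow from Theorem 4.1. ∎

### 4.2. Different state spaces

We return to finite sums. As in [15], we now allow all functions, and each site has its own nonempty set of states $E_i$. The group $\Gamma$ acts on each $E_i$. The spaces $U_{\mathcal A}$ and $V_{\mathcal A}$ are defined as before, on $\prod_iE_i$.

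**Proposition 4.1.** *Suppose that each $E_i$ is a $\Gamma$-stable subset of a $\Gamma$-set $X$, with an equivariant retraction $\rho_i:X\to E_i$. Then Theorems 3.1 and 3.2 hold on $\prod_iE_i$, with the groups $\mathcal H^k$ of $X$.*

*Proof.* Let $f\in U^\Gamma_{\mathcal A}$ be a function on $X^I$, and let $f'$ be obtained by substituting $\rho_i(x_i)$ for a single variable $x_i$. The difference $f-f'$ is invariant, and it is a sum of terms on faces containing $i$. If there are any such faces, they generate a cone. So $f-f'\in V_{\mathcal A}$ by Theorem 3.1.

Since $f$ depends on finitely many variables, we obtain $f-f\circ\rho\in V_{\mathcal A}$, where $\rho=(\rho_i)_i$. Restriction to $\prod_iE_i$ and composition with $\rho$ therefore induce inverse isomorphisms between the two quotients $U^\Gamma_{\mathcal A}/V_{\mathcal A}$. This transfers Theorem 3.1. The same two maps transfer (2.2), and Theorem 3.2 follows as before. ∎

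The proposition applies, for instance, to arbitrary free actions, with $X=\coprod_iE_i$ and $\mathcal H^k=H^k(\Gamma;M)$.

For completely general actions we do not give a formula for the defect, but there is an exact criterion for its vanishing. For finite $b\subseteq I$, let $J_b$ be the join of the discrete sets $E_i$, $i\in b$. Its simplices are the configurations in $\prod_{i\in a}E_i$, for $a\subseteq b$. The criterion is of the same kind as Garsia's linear-algebraic criterion for Cohen–Macaulay complexes [10]. The last step of its proof follows [16].

**Theorem 4.2.** *The invariant intersection property holds on $\prod_iE_i$ if and only if $\widetilde H^{|b|-2}(J_b/\Gamma;M)=0$ for every nonempty finite $b\subseteq I$.*

*Proof.* Write $V_a$ for the group of invariant functions of $x_a$. For $\emptyset\ne c\subseteq b$, a *$(c,b)$-relation* is a family $f_i\in V_{b\setminus\{i\}}$, $i\in c$, with $\sum_if_i=0$. Call it *trivial* if
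$$f_i=\sum_{j\in c\setminus\{i\}}g_{ij}\quad\text{with}\quad g_{ij}=-g_{ji}\in V_{b\setminus\{i,j\}}.$$
An element of $\Gamma$ that stabilises a simplex of $J_b$ fixes its vertices. So the cellular cochains of $J_b/\Gamma$ are the invariant cochains of $J_b$. After the incidence signs are absorbed, the cohomological condition says that all $(b,b)$-relations are trivial.

*Necessity.* Assume the intersection property. We show that $(c,b)$-relations are trivial, by induction on $|c|$. The case $|c|=1$ is clear. Otherwise pick $l\in c$. Then
$$f_l\in V_{b\setminus\{l\}}\cap\sum_{i\in c\setminus\{l\}}V_{b\setminus\{i\}}=\sum_{i\in c\setminus\{l\}}V_{b\setminus\{i,l\}}.$$
Subtracting a trivial relation makes $f_l=0$, and the induction hypothesis applies.

*Sufficiency.* Assume that all $(b,b)$-relations are trivial. We first show that all $(c,b)$-relations are trivial, by induction on $|b\setminus c|$. Pick $l\in b\setminus c$ and put $f_l=0$. The resulting $(c\cup\{l\},b)$-relation is trivialised by some $(g_{ij})$. Then $(g_{il})_{i\in c}$ is a $(c,b\setminus\{l\})$-relation, trivialised by some $(g'_{ij})$. The family $(g_{ij}+g'_{ij})_{i,j\in c}$ trivialises the original relation.

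Triviality of the $(c\cup\{l\},b)$-relations shows that an element of $V_{b\setminus\{l\}}\cap\sum_{i\in c}V_{b\setminus\{i\}}$ lies in $\sum_{i\in c}V_{b\setminus\{i,l\}}$. Removing the points of $b\setminus c$ one at a time, we obtain
$$V_c\cap\sum_{i\in c}V_{b\setminus\{i\}}=\sum_{i\in c}V_{c\setminus\{i\}}.\tag{4.2}$$

Now let $f\in\bigcap_jV_{\mathcal A_j}$, and choose a minimal finite complex $\mathcal B$ with $f\in V_{\mathcal B}$. Suppose that a maximal face $c$ of $\mathcal B$ is missing from some $\mathcal A_j$. Comparing the factorisations over $\mathcal B$ and over $\mathcal A_j$ expresses the term on $c$ as a sum of invariant terms on sets that do not contain $c$. This term therefore lies in the left side of (4.2) for some finite $b$. Hence $f\in V_{\mathcal B\setminus\{c\}}$, contrary to minimality. So $\mathcal B\subseteq\bigcap_j\mathcal A_j$. ∎

**Corollary 4.2.** *The invariant intersection property holds for all families of nonempty $\Gamma$-sets if and only if $H^k(K;M)=0$ for every subgroup $K\le\Gamma$ and every $k\ge1$.*

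*Proof.* Assume the vanishing. The augmented cochain complex of $J_b$ is exact in degrees at most $|b|-2$. Its terms are products of modules $M^{\Gamma/K}$. These have no higher $\Gamma$-cohomology, by Shapiro's lemma $H^k(\Gamma;M^{\Gamma/K})=H^k(K;M)$ [3, III.6]. Starting from $M$, the long exact sequences show that the successive groups of cocycles have no higher cohomology either. So taking invariants preserves exactness in these degrees, and Theorem 4.2 applies.

Conversely, take $E_0=\Gamma/K$ and $E_i=\Gamma$ for $i=1,2,\dots$. Setting $x_0=K$ identifies $\Gamma$-invariant functions with $K$-invariant functions of the other variables. It identifies the invariant factorisation space of the cone with apex $0$ over $\mathcal A$ with the space $V_{\mathcal A}$ for the free action of $K$ on $\Gamma$. Taking cones commutes with intersections, so Corollary 3.1 gives $H^k(K;M)=0$. ∎

For $M=\mathbb R$, this condition holds for locally finite groups, and it fails whenever $\Gamma$ has an element of infinite order. For $M=\mathbb R/\mathbb Z$, it fails for every nontrivial group.

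## 5. Applications

We return to a common state space $X$.

### 5.1. Minimal factorisation

Without symmetry, every $f\in U_\Delta$ has a minimum factorisation [15, Corollary 5.1]. By Proposition 2.1, its complex $\mathcal A_f$ is generated by the sets $s$ with $D_sf\ne0$. Under a symmetry, the search for a minimum becomes a filling problem.

**Corollary 5.1.** *Let $f\in U^\Gamma_\Delta$ and $w=w_{\mathcal A_f}(f)$.*

1. *We have $f\in V_{\mathcal B}$ if and only if $\mathcal B\supseteq\mathcal A_f$ and $w$ vanishes in $\mathcal B$.*
2. *There is a least such $\mathcal B$ if and only if $w=0$, or $I$ is finite and $\mathcal A_f=\Delta\setminus\{I\}$.*

*Proof.* Part (1) follows from Theorem 3.1. For (2), if $w=0$ then $\mathcal A_f$ is the least complex. If $\mathcal A_f=\Delta\setminus\{I\}$, there are only two candidates, and they are nested.

Suppose that neither condition holds. For $i\in I$, the cone $\mathcal B_i=\{a:a\setminus\{i\}\in\mathcal A_f\}$ satisfies $f\in V_{\mathcal B_i}$. Let $a\in\bigcap_i\mathcal B_i$. If $a\ne I$, choosing $i\notin a$ gives $a\in\mathcal A_f$. If $a=I$, then $\mathcal A_f$ contains $\Delta\setminus\{I\}$, and so equals $\Delta$. Hence $\bigcap_i\mathcal B_i=\mathcal A_f$. A least complex would have to be $\mathcal A_f$, which is excluded because $w\neq0$. ∎

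For example, for the signed area of a polygon, every triangulated disc spanning the polygon is a minimal invariant factorisation.

**Corollary 5.2.** *Let $1\le r<|I|$. An invariant sum of terms in at most $r$ variables is always a sum of invariant terms in at most $r+1$ variables. Invariant terms in at most $r$ variables suffice for all such sums if and only if $\mathcal H^r=0$.*

*Proof.* For the first assertion, use a cone $\mathcal B_i$. For the second, apply Theorem 3.1 to the complex of all sets of size at most $r$. It is homotopy equivalent to a nonempty wedge of $(r-1)$-spheres. ∎

### 5.2. Rigid motions, cyclic orders and phases

Let $X=\mathbb R^m$ with $m\ge1$, and take continuous real functions. For an alternating $k$-form $\alpha$ on $\mathbb R^m$, put
$$\omega_\alpha(u_0,\dots,u_k)=\frac1{k!}\,\alpha(u_1-u_0,\dots,u_k-u_0).$$
We use van Est's theorem in the following form [12, Chapter III]: for the group of translations, $\alpha\mapsto[\omega_\alpha]$ is an isomorphism from $\bigwedge^k(\mathbb R^m)^*$ onto $\mathcal H^k$.

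Now let $\Gamma=\mathbb R^m\rtimes K$, where $K$ is a closed subgroup of $O(m)$. A $\Gamma$-invariant cocycle equals $\omega_\alpha+\delta\psi$ for a unique $\alpha$ and some translation-invariant $\psi$. Averaging this identity over $K$ makes both $\alpha$ and $\psi$ invariant. Therefore
$$\mathcal H^k\cong\Big(\textstyle\bigwedge^k(\mathbb R^m)^*\Big)^K.\tag{5.1}$$

**Corollary 5.3.** *Consider continuous real factors on $\mathbb R^m$.*

1. *For the group of all isometries, $V_{\mathcal A}=U^\Gamma_{\mathcal A}$ for every $\mathcal A$, and the invariant intersection property holds.*
2. *For the orientation-preserving isometries, the invariant intersection property holds if and only if $|I|\le m+1$. Every $f\in U^\Gamma_{\mathcal A}$ is an element of $V_{\mathcal A}$ plus the signed volume*
$$\frac1{m!}\sum_sz_s\det(x_s)$$
*enclosed by a reduced real $(m-1)$-cycle $z$ of $\mathcal A$. The homology class of $z$ is determined by $f$.*
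3. *For the translations, the obstruction space of Corollary 4.1 has dimension $\binom{\ell+m}{\ell+1}$.*

*Proof.* Diagonal sign matrices act diagonally on the coordinate basis of forms. Every basis form of positive degree changes sign under some coordinate reflection. If its degree is less than $m$, it also changes sign under some product of two coordinate reflections. So (5.1) vanishes for $K=O(m)$. For $K=SO(m)$, it is spanned by the determinant when $k=m$ and vanishes otherwise.

Parts (1) and (2) now follow from Theorem 3.1, Corollary 3.1 and Proposition 3.1 with $o=0$. Part (3) is the identity $\sum_k\binom{\ell}{k-1}\binom mk=\binom{\ell+m}{\ell+1}$. ∎

For $m=1$, part (3) leaves a single obstruction to a shift-invariant gradient potential of finite range, namely the linear field $\sum_ix_i$.

**Remark 5.1.** Continuity cannot be dropped from part (1). Let $\beta$ be a nonzero alternating $\mathbb Q$-bilinear form on $\mathbb R$. The cocycle $\beta(u_1-u_0,u_2-u_0)$ is invariant under all isometries of the line. If it had an invariant primitive, then $\beta(p,q)=g(p)+g(q)-g(p+q)$ for some $g$. This would make $\beta$ symmetric, and hence zero. So the invariant intersection property fails on four variables.

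The next two examples involve only finitely many configurations up to symmetry.

**Example 2 (Cyclic orders).** Let the orientation-preserving homeomorphisms act on the circle, and allow all real functions. For finite $I$, the orbits in $X^I$ are the finitely many cyclic arrangements of $I$, with ties allowed. The spaces $V_{\mathcal A}$ are the natural hierarchical models for a random cyclic arrangement.

Over $\mathbb R$ the cohomology can be computed with alternating cochains [9], since antisymmetrisation is homotopic to the identity through combinations of substitutions of variables. An invariant alternating $k$-cochain is determined by its value on one cyclically ordered tuple of distinct points. Rotating that tuple multiplies the value by $(-1)^k$. These cochains therefore form a line for even $k$ and vanish for odd $k$, and the same is true of $\mathcal H^k$.

Hence the invariant intersection property fails for strictly positive laws on the cyclic arrangements of four labels. A counterexample is obtained from Example 1 by replacing the area of a triangle by the orientation of a triple.

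**Example 3 (Phases).** Let $X=\Gamma$ be finite, let $M=\mathbb R/\mathbb Z$, and allow all functions. If $\mathcal A$ triangulates a $p$-sphere, Theorem 3.1 gives
$$U^\Gamma_{\mathcal A}/V_{\mathcal A}\cong H^{p+1}(\Gamma;\mathbb R/\mathbb Z).$$
Every class is represented by a function (3.2). So, up to invariant factors, the cocycle phases of [5] are all the invariant phase functions that factorise over $\mathcal A$, and distinct cohomology classes give inequivalent functions.

### 5.3. Markov properties and Hammersley–Clifford

Let $G$ be a finite graph on $I$, with clique complex $\mathcal C$. For distinct $i$ and $j$, let $[i,j]$ be the complex of the sets that do not contain both. Following [15], call $f\in U_\Delta$ *Markov* on $G$ if $f\in U_{[i,j]}$ for every non-adjacent pair. For a strictly positive density $e^f$, this is the pairwise Markov property.

**Corollary 5.4 (Invariant Hammersley–Clifford theorem).** *The invariant Markov functions on $G$, modulo the sums of invariant clique terms, form the group*
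$$\bigoplus_{k\ge1}\widetilde H_{k-1}(\mathcal C;\mathcal H^k).$$
*For continuous real functions, the following are equivalent:*

1. *for every action by homeomorphisms, every invariant Markov function on $G$ is a sum of invariant clique terms;*
2. *this holds for the translations of $\mathbb R^{|I|}$;*
3. *$\widetilde H_p(\mathcal C;\mathbb Q)=0$ for all $p\ge0$.*

*Proof.* A set is a clique exactly when it belongs to $[i,j]$ for every non-adjacent pair. By (2.2), the invariant Markov functions therefore form $U^\Gamma_{\mathcal C}$. The first assertion is now Theorem 3.1.

For continuous real functions the $\mathcal H^k$ are real vector spaces, so
$$\widetilde H_{k-1}(\mathcal C;\mathcal H^k)=\widetilde H_{k-1}(\mathcal C;\mathbb Q)\otimes_{\mathbb Q}\mathcal H^k.$$
Thus (3) implies (1), and (1) clearly implies (2). For the action in (2), formula (5.1) gives $\mathcal H^k\ne0$ for $1\le k\le|I|$. Hence (2) implies (3). ∎

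Condition (3) holds for connected chordal graphs, and also for many non-chordal graphs, such as wheels. It fails for every cycle of length at least four.

When $|I|\ge3$, each complex $[i,j]$ is a cone. So every single pairwise Markov statement about an invariant function can be written with invariant factors. The obstruction in Corollary 5.4 then arises entirely from intersecting these statements.
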